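\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[1]{\langle\varepsilon,#1\rangle_n}
\newcommand{\step}[1]{\medskip\noindent\textit{\textbf{Step #1:}}}

\title{Penalized Convex Regression from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex regression function on a cube can be estimated by minimizing the size of the subgradient subject to a bound on the sum of squared errors. \cite{Lim2025} obtained uniform almost sure consistency and convergence rates for this estimator and for its penalized counterpart. We give a short, self-contained proof of these results under the original assumptions. Each follows in a few lines from one inequality, which is proved by counting integer arrays and taking a union bound. The rates turn out to hold almost surely. The remaining assertion of Lim's theorems, convergence of the subgradients uniformly over the whole cube, is false. We give a counterexample and prove the assertion on compact subsets of the interior.
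\end{abstract}

\section{Introduction}

Let $f_0$ be an unknown convex function on $\Omega=[a,b]^d$, and suppose that we observe
\[y_i=f_0(\bX_i)+\varepsilon_i,\qquad i=1,\cdots,n,\]
at random design points $\bX_i\in\Omega$. The least squares convex fit can be very steep near the boundary of $\Omega$. To prevent this, one controls
\[J(f)=\max_{1\le k\le d}\ \operatorname*{ess\,sup}_{\bx\in\Omega}\left|\frac{\partial f}{\partial x_k}(\bx)\right|.\]
Let $\F$ be the class of continuous convex functions on $\Omega$ with $J(f)<\infty$. Keeping the labels of \cite{Lim2025}, we consider
\begin{align*}
\mbox{(A):}\quad&\min_{f\in\F}\ \frac1n\sum_{i=1}^n(y_i-f(\bX_i))^2+\lambda_nJ(f),\\
\mbox{(C):}\quad&\min_{f\in\F}\ J(f)\quad\mbox{subject to}\quad\frac1n\sum_{i=1}^n(y_i-f(\bX_i))^2\le s_n.
\end{align*}
The main theorem of that paper, Theorem 3.3, concerns Problem (C), and its Theorem 3.1 is the companion result for Problem (A). Each asserts (a) uniform almost sure (a.s.) consistency, (b) uniform a.s.\ consistency of the subgradients, and (c) a convergence rate.

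The original proofs take separate routes. For Problem (C), consistency is adapted from \cite{Liao2024}, and the rates then come from two empirical process bounds of \cite{Lim2014}. For Problem (A), a study of the optimal slopes and an argument from \cite{Lim2021} first place the estimator in a restricted class. The entropy theorem of \cite{Bronshtein1976} and an oracle inequality of \cite{vdG2001} are then applied to that class.

We replace all of these ingredients by Proposition \ref{prop:key}. It bounds the correlation of the noise with $f-f_0$ for every $f\in\F$ at once, so nothing has to be known about an estimator before it is applied. Its proof occupies Appendix \ref{app:key} and quotes no entropy bound or empirical process theorem. The main observation is that the Moreau envelope of a convex function, once rounded on a grid, has only four possible second differences.

\paragraph{Literature Review.} Interior consistency of convex regression and its subgradients is treated by \cite{SeijoSen2011}; see also \cite{LimGlynn2012}. For a prescribed bound on the slopes, rates were derived from Bronshtein's theorem by \cite{Lim2014}, \cite{Balazs2015}, and \cite{Mazumder2019}. \cite{Wang2026} determined the exact worst-case rates in that setting for Gaussian errors and a design density bounded above and below, using Moreau envelopes in a kernel representation. \cite{Blanchet2019} studied a gradient penalty with the absolute loss.

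The devices we combine have earlier sources. The envelope is due to \cite{Moreau1965}. It plays the role of the outer parallel body in the work of \cite{Dudley1974} and \cite{Bronshtein1976} on convex sets, and our count is a version of Bronshtein's bound. Coding a smooth function by rounded grid values goes back to \cite{KT1959}. Cutting off boundary slabs appears in \cite{GS2013}, who credit Dryanov. The union bound over scales is classical chaining. Dividing a function by its penalty follows Chapter 10 of \cite{vdG2000}, and Proposition \ref{prop:key} has the offset form of \cite{Liang2015}. The passage from empirical to uniform error is the one in \cite{Lim2025}. Our counterexample is in the spirit of the boundary inconsistency result in Lemma 5.1 of \cite{GhosalSen2017}.

\paragraph{Main Contributions of This Paper.}
\begin{enumerate}
\item[(1)] One Proof for Both Problems: We prove parts (a) and (c) of both theorems in full, with a.s.\ rates.
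\item[(2)] A Correction: We show that part (b) fails as stated, even if boundary points are excluded, and we prove it on compact subsets of the interior.
\end{enumerate}

\paragraph{Organization of This Paper.} Section \ref{sec:qp} identifies the estimators, Section \ref{sec:main} states the results, Section \ref{sec:boundary} gives the counterexample, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\paragraph{Notation and Definitions.} We write $|\cdot|_p$ for the $\ell_p$ norm on $\mathbb{R}^d$, $\be_k$ for the $k$th unit vector, and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. Set
\[\|g\|_n^2=\frac1n\sum_{i=1}^ng(\bX_i)^2,\qquad \ip{g}=\frac1n\sum_{i=1}^n\varepsilon_ig(\bX_i),\qquad\|\varepsilon\|_n^2=\frac1n\sum_{i=1}^n\varepsilon_i^2.\]
A $u$-net of a class $\G$ is a set of functions that approximates each member of $\G$ within $u$ in $\|\cdot\|_\infty$. The least size of such a net is $N(u,\G)$.

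For Lipschitz $g$, the number $J(g)$ is the Lipschitz constant with respect to $|\cdot|_1$. Continuity of the members of $\F$ is implicit in \cite{Lim2025}; part (a) cannot hold for a discontinuous $f_0$, since the estimators are continuous. The set $\partial f(\bx)$ of subgradients consists of all $\bb$ such that $f(\bx')\ge f(\bx)+\bb^{\mathsf T}(\bx'-\bx)$ throughout the domain of $f$. If a convex function on a box is $\ell_k$-Lipschitz in $x_k$ for each $k$, then at every point it has a subgradient with $|\beta_k|\le\ell_k$ for all $k$. This is clear at interior points and extends to the boundary by taking limits.

\section{QP Formulations of Problems (A) and (C)}
\label{sec:qp}

\cite{Lim2025} computes the estimators by quadratic programming (QP), with a quadratic constraint in the case of Problem (C). The quantities $f(\bX_i)$ and $J(f)$ are replaced by variables $f_i$ and $M$ subject to
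\begin{equation}\label{eq:qp}
f_i\ge f_j+\bb_j^{\mathsf T}(\bX_i-\bX_j),\qquad|\bb_i|_\infty\le M,\qquad1\le i,j\le n,
\end{equation}
and a minimizer is turned into the function $\max_i\{f_i+\bb_i^{\mathsf T}(\bx-\bX_i)\}$.

Under (\ref{eq:qp}), this function lies in $\F$, takes the value $f_i$ at $\bX_i$, and has $J\le M$. Conversely, the values and suitable subgradients of any $f\in\F$ satisfy (\ref{eq:qp}) with $M=J(f)$. The programs therefore produce solutions to Problems (A) and (C). Minimizers exist, by compactness of sublevel sets, when $\lambda_n>0$ and when Problem (C) is feasible, respectively. Our results hold for every choice of solutions.

\section{Main Results}
\label{sec:main}

The assumptions are those of \cite{Lim2025}.
\begin{enumerate}
\item[A1.] The function $f_0$ belongs to $\F$.
\item[A2.] The pairs $(\bX_i,y_i)$ are independent and identically distributed (iid) and follow the model above.
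\item[A3.] The law of $\bX_1$ gives positive mass to every subset of $\Omega$ that has an interior point.
\item[A4.] Conditionally on the design, the errors are iid with mean zero and variance $\sigma^2$.
\item[A5.] For some $K,\sigma_0>0$ and all $i$, we have $K^2(\mathbb{E}\exp(\varepsilon_i^2/K^2)-1)\le\sigma_0^2$.
\item[A6.] The function $f_0$ is differentiable.
\end{enumerate}
Define $\delta_n>0$ for $n\ge2$ by
\[\delta_n^2=\begin{cases}n^{-4/(4+d)},&\mbox{if }d\le3,\\ n^{-1/2}\log n,&\mbox{if }d=4,\\ n^{-2/d},&\mbox{if }d\ge5.\end{cases}\]
Both theorems rest on the following inequality, which is proved in Appendix \ref{app:key}.

\begin{proposition}\label{prop:key}
Assume A1--A5 and let $\eta>0$. With probability one, there is a finite $C_\eta$ such that, for all sufficiently large $n$,
\begin{equation}\label{eq:key}
2|\ip{f-f_0}|\le\eta\|f-f_0\|_n^2+\eta\,\delta_n^2J(f)+C_\eta\delta_n^2\qquad\mbox{for every }f\in\F.
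\end{equation}
\end{proposition}

Theorems \ref{thm:A} and \ref{thm:C} correspond to Theorems 3.1 and 3.3 of \cite{Lim2025}. We deduce them in Appendix \ref{app:thm}.

\begin{theorem}\label{thm:A}
Assume A1--A5, $\lambda_n\to0$, and $\delta_n^2=O(\lambda_n)$. If $\hat f_n$ solves Problem (A), then the following statements hold a.s.
\begin{enumerate}
\item[(a)] $\|\hat f_n-f_0\|_\infty\to0$.
\item[(b)] Under A6, for every compact $S\subset(a,b)^d$,
\[\sup_{\bx\in S}\ \sup_{\bb\in\partial\hat f_n(\bx)}|\bb-\nabla f_0(\bx)|_\infty\to0.\]
\item[(c)] $\|\hat f_n-f_0\|_n^2=O(\lambda_n)$. In particular, the rate is $O(\delta_n^2)$ when $\lambda_n=O(\delta_n^2)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:C}
Assume A1--A5 and let $s_n=\sigma^2+cn^{-1/2}\sqrt{\log n}$ with $c>0$. With probability one, Problem (C) is feasible for all large $n$, its solutions $\hat f_n$ satisfy (a) and (b) of Theorem \ref{thm:A}, and
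\[\mbox{(c)}\qquad\|\hat f_n-f_0\|_n^2=\begin{cases}O(n^{-1/2}\sqrt{\log n}),&\mbox{if }d\le3,\\ O(n^{-1/2}\log n),&\mbox{if }d=4,\\ O(n^{-2/d}),&\mbox{if }d\ge5.\end{cases}\]
\end{theorem}

\begin{remark}
A sequence of random variables that is a.s.\ bounded is bounded in probability. Hence these rates imply the $\mathcal{O}_p$ rates of \cite{Lim2025}. The condition $c>8(K^2+\sigma_0^2)$ imposed there is not needed.
\end{remark}

\section{Subgradients near the Boundary}
\label{sec:boundary}

\cite{Lim2025} states part (b) with $S=\Omega$. Read literally, this never holds: a subgradient at $(a,\cdots,a)$ remains one when any coordinate is decreased, so the supremum is infinite. The next proposition, proved in Appendix \ref{app:ex}, shows that neither removing the boundary nor selecting a particular solution repairs the statement.

\begin{proposition}\label{prop:ex}
Let $\Omega=[0,1]$ and $f_0(x)=x$. Let the design be iid uniform, and let the errors be iid fair signs independent of the design, so that A1--A6 hold. In the setting of either theorem, there are a.s.\ infinitely many $n$ for which every solution satisfies $|\hat f_n'-f_0'|>1$ on a nonempty open subinterval of $(0,1)$.
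\end{proposition}

\section{Conclusions}
\label{sec:conc}

Inequality (\ref{eq:key}) gives the rates for Problems (A) and (C) directly, and uniform consistency follows from the rates. Controlling $J$ thus makes the fitted values consistent up to the boundary, although the fitted slopes there can remain wrong. Two questions are left open here.
\begin{enumerate}
\item[(1)] How wide is the boundary layer in which the subgradients are inconsistent?
\item[(2)] For $d=4$, can $\log n$ be lowered under A1--A5 alone to the factor $\sqrt{\log n}$ that \cite{Wang2026} obtains for a prescribed slope bound?
\end{enumerate}

\begin{appendices}

\section{Proof of Proposition \ref{prop:key}}
\label{app:key}

Rescaling $\Omega$ only multiplies $J$ by a constant, so we take $\Omega=[0,1]^d$. In this appendix and the next we condition on the design, and we use two elementary bounds.

First, by A3 and the strong law, we may assume that every dyadic subcube of $\Omega$ receives a positive limiting fraction of the design points. Given $\tau>0$, cover $\Omega$ by finitely many such cubes of $\ell_1$-diameter at most $\tau$. For some $p=p(\tau)>0$ and all large $n$, each contains at least $pn$ design points. Each therefore contains a point where $|g|\le\|g\|_n/\sqrt p$, so
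\begin{equation}\label{eq:sup}
\|g\|_\infty\le\tau J(g)+\|g\|_n/\sqrt p\qquad\mbox{for every Lipschitz }g.
\end{equation}
Second, A4 and A5 give $v>0$ with $\mathbb{E}e^{t\varepsilon_i}\le e^{v^2t^2/2}$ for all real $t$ \citep[Proposition 2.5.2]{Vershynin2018}. By Chernoff's bound, for fixed $g$ and $t>0$,
\begin{equation}\label{eq:tail}
\mathbb{P}\Bigl(|\ip{g}|>v\|g\|_n\sqrt{2t/n}\Bigr)\le2e^{-t}.
\end{equation}

\step{1} For $0<\theta\le1/2$, let $\F_\theta=\{f\in\F: J(f)\le1,\ \|f\|_\infty\le\theta^4/2\}$. We show that
\begin{equation}\label{eq:count}
\log N(u,\F_\theta)\le C_d\,\theta\,u^{-d/2}\qquad\mbox{for all sufficiently small }u.
\end{equation}
Here and below, $C_d$ denotes constants that depend only on $d$.

Cut $\Omega$ into three slabs at $x_1=\theta^2$ and $x_1=1-\theta^2$. For $f\in\F_\theta$, a chord across an outer slab in the direction $\be_1$ has slope at most $\theta^2$ in absolute value. By convexity, $f$ is $\theta^2$-Lipschitz in $x_1$ on the middle slab. On each slab, then, the width times the Lipschitz constant in $x_1$ is at most $\theta^2$. After an affine change of $x_1$, each of the three pieces is a continuous convex function $f$ on $R$, with $|f|\le1$ and with a subgradient in $R'$ at every point, where
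\[R=[0,\theta]\times[0,1]^{d-1},\qquad R'=[-\theta,\theta]\times[-1,1]^{d-1}.\]
It suffices to bound the covering number of the class of such functions.

Let $0<h\le\theta/2$, and let $\Lambda$ consist of the points of $h\mathbb{Z}^d$ within $\ell_\infty$-distance $h/2$ of $R+R'$. This is a rectangular grid with at most $4^d\theta h^{-d}$ points. Define the Moreau envelope and the \emph{code} of $f$ by
\[\phi_f(\bz)=\min_{\bx\in R}\Bigl\{f(\bx)+\tfrac12|\bz-\bx|_2^2\Bigr\},\qquad\bigl(\lfloor\phi_f(\bz)/h^2\rfloor:\bz\in\Lambda\bigr).\]

\emph{There are few codes.} The function $\phi_f$ is convex, being a partial minimum of a convex function. The function $\phi_f(\bz)-\frac12|\bz|_2^2$ is concave, being a minimum of affine functions. Hence
\[0\le\phi_f(\bz)-2\phi_f(\bz-h\be_k)+\phi_f(\bz-2h\be_k)\le h^2,\]
and the corresponding second differences of the code lie in $\{-1,0,1,2\}$. Read $\Lambda$ in lexicographic order. With $2^d$ exceptions, each $\bz$ is preceded by $\bz-h\be_k$ and $\bz-2h\be_k$ for some $k$, which leaves four choices for its entry. Each exceptional entry has at most $C_dh^{-2}$ choices, because $|\phi_f|\le1+9d/2$ on $\Lambda$. For small $h$, the number of codes is thus at most
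\[(C_dh^{-2})^{2^d}\,4^{|\Lambda|}\le\exp(C_d\theta h^{-d}).\]

\emph{The code nearly determines $f$.} Fix $\bx\in R$ and $\bb\in\partial f(\bx)\cap R'$, and let $\bz\in\Lambda$ be nearest to $\bx+\bb$. Bounding $f$ from below by its supporting plane and minimizing over $\mathbb{R}^d$ gives
\[\phi_f(\bz)\ge f(\bx)+\bb^{\mathsf T}(\bz-\bx)-\tfrac12|\bb|_2^2=f(\bx)+\tfrac12|\bz-\bx|_2^2-\tfrac12|\bz-\bx-\bb|_2^2,\]
where $\frac12|\bz-\bx-\bb|_2^2\le dh^2/8$. If $g$ has the same code as $f$, then also
\[\phi_f(\bz)\le\phi_g(\bz)+h^2\le g(\bx)+\tfrac12|\bz-\bx|_2^2+h^2.\]
So $f-g\le(1+d/8)h^2$ on $R$, and likewise for $g-f$. Taking $u=(1+d/8)h^2$ and one function for each code that occurs proves (\ref{eq:count}).

\step{2} Let $\G$ be a fixed class with $\log N(u,\G)\le u^{-d/2}$ for all small $u$. We show that a.s., for all large $n$,
\begin{equation}\label{eq:chain}
|\ip{g}|\le C_0\delta_n(\|g\|_n+\delta_n)\qquad\mbox{for every }g\in\G,
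\end{equation}
where $C_0>0$ depends only on $d$, $v$, and $\sigma$.

Put $u_j=2^{-j}\delta_n$, and let $m=O(\log n)$ be the first index with $u_m\le\delta_n^2$. For $0\le j\le m$, take a smallest $u_j$-net $\G_j$, and set $\G_{-1}=\{0\}$. There are at most $\exp(2u_j^{-d/2})$ differences between a member of $\G_j$ and a member of $\G_{j-1}$. Apply (\ref{eq:tail}) to each with $t=3u_j^{-d/2}$. The total failure probability is at most $2(m+1)\exp(-\delta_n^{-d/2})$. This is summable in $n$, so a.s.\ there is no failure for large $n$.

Given $g\in\G$, choose $g_j\in\G_j$ within $u_j$ of $g$, and write $g=g_0+\sum_{j=1}^m(g_j-g_{j-1})+(g-g_m)$. We have $\|g_0\|_n\le\|g\|_n+u_0$ and $\|g_j-g_{j-1}\|_n\le3u_j$, so
\[|\ip{g}|\le v\sqrt{6/n}\,\Bigl(\delta_n^{-d/4}\|g\|_n+3\sum_{j=0}^mu_j^{1-d/4}\Bigr)+\delta_n^2\|\varepsilon\|_n.\]
The sum is at most $C_d\delta_n^{1-d/4}$ if $d\le3$, at most $C_d\log n$ if $d=4$, and at most $C_d\delta_n^{2-d/2}$ if $d\ge5$. In each case this bound equals $C_d\sqrt n\,\delta_n^2$. Also $\delta_n^{-d/4}\le\sqrt n\,\delta_n$, because $\delta_n^2\ge n^{-4/(4+d)}$ for $n\ge3$. Since $\|\varepsilon\|_n\to\sigma$ a.s., (\ref{eq:chain}) follows.

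\step{3} We pass to all of $\F$ by scaling. Let $\rho=\eta/(4C_0)$ and $\G=\{(f-g)/\rho:f,g\in\F_\theta\}$. Since $N(u,\G)\le N(\rho u/2,\F_\theta)^2$, (\ref{eq:count}) lets us fix $\theta$ so small that Step 2 applies to $\G$. Put $\tau=\theta^4/2$. For $f\in\F$, set
\[r=\|f-f_0\|_n,\qquad L=1+J(f)+J(f_0)+(\|f\|_\infty+\|f_0\|_\infty)/\tau.\]
Then $f/L$ and $f_0/L$ belong to $\F_\theta$. By (\ref{eq:sup}) and $\|f\|_n\le r+\|f_0\|_\infty$, we have $L\le2J(f)+C_1(1+r)$. Applying (\ref{eq:chain}) to $(f-f_0)/(\rho L)$ and using $\delta_n\le1$, we obtain
\[2|\ip{f-f_0}|\le2C_0\delta_n(r+\rho L\delta_n)\le\eta\,\delta_n^2J(f)+C_2\delta_n(r+\delta_n),\]
where $C_1$ and $C_2$ do not depend on $f$ or $n$. Finally, $C_2\delta_nr\le\eta r^2+C_2^2\delta_n^2/(4\eta)$, which gives (\ref{eq:key}).\qed

\section{Proof of Theorems \ref{thm:A} and \ref{thm:C}}
\label{app:thm}

Write $r_n=\|\hat f_n-f_0\|_n$. All statements below hold a.s.\ for large $n$. Expanding the square gives
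\begin{equation}\label{eq:basic}
\frac1n\sum_{i=1}^n(y_i-\hat f_n(\bX_i))^2-\|\varepsilon\|_n^2=r_n^2-2\ip{\hat f_n-f_0}.
\end{equation}

\step{1} We prove (c) for Problem (A). Choose $0<\eta\le1/2$ with $\eta\delta_n^2\le\lambda_n/2$ for large $n$. The objective at $\hat f_n$ is no larger than at $f_0$, so (\ref{eq:basic}) and (\ref{eq:key}) yield
\[\tfrac12r_n^2+\tfrac12\lambda_nJ(\hat f_n)\le\lambda_nJ(f_0)+C_\eta\delta_n^2=O(\lambda_n).\]
This is (c), and it also shows that $J(\hat f_n)=O(1)$.

\step{2} We prove (c) for Problem (C). By the law of the iterated logarithm \citep{HW1941}, an average of $n$ iid variables with finite variance is a.s.\ within $O(\sqrt{\log\log n/n})$ of its mean. Applied to the $\varepsilon_i^2$, this gives
\[s_n-\|\varepsilon\|_n^2=(c+o(1))\,n^{-1/2}\sqrt{\log n}>0.\]
Thus $f_0$ is feasible, and $J(\hat f_n)\le J(f_0)$. Since $\hat f_n$ is feasible, (\ref{eq:basic}) and (\ref{eq:key}) with $\eta=1/2$ yield
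\[\tfrac12r_n^2\le s_n-\|\varepsilon\|_n^2+O(\delta_n^2)=O\bigl(n^{-1/2}\sqrt{\log n}+\delta_n^2\bigr),\]
which is (c).

\step{3} We prove (a). For both problems, $r_n\to0$ and $J(\hat f_n-f_0)=O(1)$. Apply (\ref{eq:sup}) to $\hat f_n-f_0$, let $n\to\infty$, and then let $\tau\to0$.

\step{4} We prove (b). Let $t\ne0$ be smaller in absolute value than the distance from $S$ to the boundary. For $\bx\in S$ and $\bb\in\partial\hat f_n(\bx)$,
\[t\beta_k\le\hat f_n(\bx+t\be_k)-\hat f_n(\bx)\le f_0(\bx+t\be_k)-f_0(\bx)+2\|\hat f_n-f_0\|_\infty.\]
A differentiable convex function on an open convex set is continuously differentiable \citep[Corollary 25.5.1]{Rockafellar1970}. Hence $f_0(\bx+t\be_k)-f_0(\bx)=t\,\partial f_0(\bx)/\partial x_k+o(|t|)$ uniformly on $S$. Using both signs of $t$, we find that the supremum in (b) is at most $\omega(|t|)+2\|\hat f_n-f_0\|_\infty/|t|$, where $\omega$ does not depend on $n$ and $\omega(0+)=0$. Let $n\to\infty$ and then $t\to0$.\qed

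\section{Proof of Proposition \ref{prop:ex}}
\label{app:ex}

Let $X_{(1)}<X_{(2)}$ be the two smallest of the first $n$ design points. The index of the smallest point a.s.\ changes infinitely often, and the errors are independent of the design. So the error at $X_{(1)}$ equals $+1$ for infinitely many $n$. By part (a), for all large such $n$, every solution $f$ satisfies $\|f-f_0\|_\infty<1/2$. Fix such $n$ and $f$. Then $M=J(f)>0$, and $f$ lies strictly below the observation at $X_{(1)}$.

No $g\in\F$ with $J(g)\le M$ has a smaller sum of squared errors than $f$. This is immediate for Problem (A). For Problem (C), such a $g$ would make $(1-t)g$ feasible for small $t>0$, with $J((1-t)g)<M$.

The function $f(x)+Mx$ is nondecreasing. Suppose that it is larger at $X_{(2)}$ than at $X_{(1)}$. For small $t>0$, the function
\[g(x)=\max\bigl\{f(x),\ f(X_{(1)})+t-M(x-X_{(1)})\bigr\}\]
then belongs to $\F$ and has $J(g)\le M$. It exceeds $f$ by $t$ at $X_{(1)}$ and agrees with $f$ at the other design points. Its sum of squared errors is therefore smaller, a contradiction. Hence $f'=-M<0$ on $(X_{(1)},X_{(2)})$, whereas $f_0'=1$.\qed

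\end{appendices}

\end{document}
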